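# Combinatorial Generalization from One Small Team: Tight Bounds for Arbitrary Capabilities and State Spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

Human organizations rehearse in small groups and then act in large ones, often with members who have never met. We ask when cooperative artificial agents can do the same. We allow rewards and transitions to depend in an arbitrary bounded way on the capabilities and actions of $k$ agents at a time. Neither the capabilities nor the observed shared states are assumed to have any structure.

Let $H=1/(1-\gamma)$. We prove that a random team of $m$ agents determines the optimal value of its population to within $O(H^2/\sqrt m)$, and that this is tight in both $H$ and $m$. The constant is polynomial in $k$ and independent of the numbers of states and capabilities. We then construct, from that one team, a decentralized policy that is near-optimal for large unseen teams whose members know only their own capabilities. Its loss is $O(H^{5/2}/\sqrt m)$ in general. For linear dependence on capabilities it is $O(H^2/\sqrt m)$, which is minimax optimal. Finally, if the shared state is hidden, the required team size can be exponential in $H$.

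## 1 Introduction

Consider a relief agency that drills with a few dozen volunteers and writes a manual. In an emergency, thousands of other volunteers arrive. None has quite the skills of anyone in the drill, and none knows the skills of the rest. Each reads the manual, looks at the situation and picks a job. How large must the drill be for this crowd to do almost as well as it would under a coordinator who knew everyone?

Mahajan et al. (2022) named the ability to cope with new team compositions and sizes *Combinatorial Generalization* (CG). They bounded the loss from changing a team when the dynamics are linear in the capabilities, and asked for tighter bounds under more general dynamics. Their bounds are proportional to a distance between teams. For a rich set of capabilities, two random teams are far apart, and such bounds become vacuous.

A guarantee without a distance faces three obstacles:

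- **O1: New agents.** A policy for the training team assigns no actions to unseen capabilities, and no notion of similarity is available to fill them in.
- **O2: New states.** The state can record who has acted. The training team and a new team may then visit different states after a single step.
- **O3: Repeated overfitting.** A planner can exploit accidents of the training team at every step, and steer toward the states where those accidents are largest.

In this work we overcome all three. We determine the worst-case gap between a random team and its population (Theorems 1 and 3). We give a procedure that writes the manual (Theorem 2). We also show that observing the state is essential (Theorem 4).

The one-step case of Theorem 1 is the sampling theorem for dense constraint satisfaction, whose optimal rate was found in 2026 (see Section 6). Our contribution is the sequential problem. To our knowledge, no earlier guarantee for interacting teams is both polynomial in the horizon and independent of the state and capability spaces.

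## 2 Background and Formulation

### Teams with Capabilities

Let $S$ be a countable set of states, observed by all agents, with start state $s_0$. Let $\mathcal C$ be a finite set of capabilities. A team is a tuple $\mathcal T=(c_i)_{i=1}^n$ with influence weights $a\in\Delta_{n-1}$. At each step, agent $i$ chooses an action $u^i$ from a set $U$ of size $q$, and the team chooses a common action $b$ from a finite set $B$. Either action set may be a singleton.

Put $Z=\mathcal C\times U$. An *environment of order $k$* consists of arbitrary kernels $W_R(s,b,\mathbf z)\in[0,1]$ and $W_P(\cdot\mid s,b,\mathbf z)\in\Delta(S)$, where $\mathbf z\in Z^k$. With $z_i=(c_i,u^i)$, the dynamics are

$$R_{\mathcal T}(s,b,\mathbf u)=\sum_{i_1,\dots,i_k}a_{i_1}\cdots a_{i_k}\,W_R(s,b,z_{i_1},\dots,z_{i_k}),$$

$$P_{\mathcal T}(s'\mid s,b,\mathbf u)=\sum_{i_1,\dots,i_k}a_{i_1}\cdots a_{i_k}\,W_P(s'\mid s,b,z_{i_1},\dots,z_{i_k}).$$

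Equivalently, after everyone has acted, $k$ agents are drawn independently from $a$ and determine the outcome. We may take the kernels to be symmetric in the $k$ slots, since symmetrizing does not change these sums.

Fix $\gamma\in(0,1)$ and let $H=1/(1-\gamma)$. We write $V^*_{\mathcal T}$ for the optimal discounted return of a central controller that knows the whole team.

### Populations and Decentralized Policies

A *population* is a distribution $\mu$ on $\mathcal C$. A *random team of size $m$* has $m$ independent capabilities drawn from $\mu$, with equal weights.

Let $\Pi(\mu)$ be the set of distributions on $Z$ whose first marginal is $\mu$. In the *population model*, the controller chooses $b\in B$ and $\nu\in\Pi(\mu)$, and the kernels are applied to $k$ independent draws from $\nu$. Its optimal value is $V^*_\mu$.

A *decentralized policy* $\pi$ consists of common actions $b_t(s)$ and rules $\pi_t(u\mid s,c)$. Each agent applies the rule to its own capability, using private randomness. Such a policy runs on a team of any size, with value $V^\pi_{\mathcal T}$, and on the population model, with value $V^\pi_\mu$. Every $\nu\in\Pi(\mu)$ comes from a rule, so the population model has an optimal policy of this form.

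### Relation to the Linear Model

Take $k=q=1$ and $\mathcal C=\{1,\dots,d\}$. Let $B$ be the joint action set and $\mu$ the weighted average of the agents' capability vectors. The population model is then the linear model of Mahajan et al. (2022), with reward features scaled to $[0,1]$. Their comparison of $\mu$ with an empirical version $\hat\mu$ has worst-case order $H^2d\,\|\mu-\hat\mu\|_\infty$. For uniform $\mu$, it is vacuous whenever $m<d$.

## 3 Analysis

Logarithms are natural unless a base is shown. Define

$$L=\log|B|+kq\log(3q),\qquad \Lambda=\log(2|B|q^k)\le L.$$

**Proofs are given in Appendix A.**

**Theorem 1 (Generalization from a team to its population).** *For every environment of order $k$ and every population $\mu$, a random team $\mathcal T$ of size $m$ satisfies*

$$\mathbb E\,|V^*_{\mathcal T}-V^*_\mu|\le\varepsilon_m:=49\,kH^2\sqrt{L/m}.$$

*With probability at least $1-\delta$, the gap is at most $\varepsilon_m+kH^2\sqrt{\log(2/\delta)/m}$.*

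Thus $O(k^2LH^4/\varepsilon^2)$ agents suffice for accuracy $\varepsilon$. This holds even if almost every capability, and almost every state the population visits, is new to those agents.

**Corollary 1.1 (Team size and hidden capabilities).** *Independent random teams $\mathcal T,\mathcal T'$ of sizes $m,n$ satisfy $\mathbb E|V^*_{\mathcal T}-V^*_{\mathcal T'}|\le\varepsilon_m+\varepsilon_n$. Moreover, one decentralized policy $\pi^*$ satisfies $\mathbb E[V^*_{\mathcal T'}-V^{\pi^*}_{\mathcal T'}]\le\varepsilon_n$ for every $n$.*

The policy $\pi^*$ depends on the population. We next consider a learner that can evaluate the kernels but sees only $m$ draws from $\mu$.

**Theorem 2 (Learning a policy from one team).** *There is a deterministic learner that maps a random team of size $m$ to a decentralized policy $\hat\pi$ such that, for every $\mu$,*

$$V^*_\mu-\mathbb E V^{\hat\pi}_\mu\le\varepsilon'_m:=23\,H^2\sqrt{\frac{k\Lambda}{m}}+40\cdot\mathbf 1[k\ge2,\ q\ge2]\;k^2H^{5/2}\sqrt{\frac{q\log(3q)}{m}}.$$

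*The rule for a capability $c$ uses the kernels only on tuples of training agents with at most one entry replaced by $c$.*

In particular, the learner never examines how two newcomers interact.

It would not suffice for each newcomer to play a best response to the training team. If two identical agents are paid for choosing different actions, a fixed best response sends all newcomers to the same action. Our learner instead replaces a solved team gradually, adding one best-responding substitute at a time. A newcomer responds to a randomly chosen intermediate lineup.

**Corollary 2.1 (Zero-shot deployment).** *On an independent random team $\mathcal T'$ of any size $n$,*

$$\mathbb E[V^*_{\mathcal T'}-V^{\hat\pi}_{\mathcal T'}]\le\varepsilon'_m+\varepsilon_n.$$

The same learner gives a communication protocol for teams that are not random.

**Corollary 2.2 (Sharing capabilities).** *Let $\mathcal T$ be any team with weights $a$. Suppose $m$ agents, drawn independently from $a$, announce their capabilities once. If everyone then computes and follows $\hat\pi$, then*

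$$V^*_{\mathcal T}-\mathbb E V^{\hat\pi}_{\mathcal T}\le\varepsilon'_m+\tbinom k2H^2\|a\|_2^2.$$

Since no bound involves $|\mathcal C|$, the comparison of two teams and Corollary 2.1 extend to any measurable capability space. Apply them to the empirical law of a pool of independent capabilities, and let the pool size tend to infinity.

## 4 Environments

Two environments show the limits of these results. Assume $\gamma\ge1/2$ and put $\ell=\lfloor H\rfloor$.

### 4.1 Write and Vote

Suppose $|B|q\ge2$. Let $J=\ell\lfloor\log_2(|B|q)\rfloor$, and let $K$ be the largest odd number not exceeding $k\ell$. A capability is a pair $(j,\sigma)\in\{1,\dots,J\}\times\{\pm1\}$.

During the first $\ell$ steps, the team writes a word $\phi\in\{\pm1\}^J$ into the state. In each step, the common action and the action of the first drawn agent encode $J/\ell$ bits.

During the next $\ell$ steps, the first $K$ drawn agents vote. An agent with capability $(j,\sigma)$ votes $\sigma\phi_j$, whatever its action. If the votes have a positive sum, every later reward is 1. All other rewards are 0.

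### 4.2 Hidden Label

Let $k=q=1$ and $B=\{\pm1\}$. Capabilities $(j,\sigma)$ are uniform on $\{0,1\}^\ell\times\{\pm1\}$.

The capability drawn at step 0 is stored in the state, which is now hidden. At steps $1,\dots,\ell$, all agents observe the bits of $j$, one per step. The common action at step $\ell$ is a guess of $\sigma$. If it is correct, every later reward is 1. All other rewards are 0. Optimal values here are taken over policies that use the observation history.

## 5 Results and Discussion

### 5.1 Tightness of the Generalization Bounds

**Theorem 3 (Lower bounds).** *There is a universal $c_0>0$ such that the following hold in Write and Vote for every $m$, with*

$$\underline\varepsilon_m=c_0\min\Big\{H,\;H^2\sqrt{k\log(|B|q)/m}\Big\}.$$

*(a) For uniform $\mu$, a random team of size $m$ has $\mathbb EV^*_{\mathcal T}-V^*_\mu\ge\underline\varepsilon_m$.*

*(b) For every learner that outputs a decentralized policy from $m$ draws, some $\mu$ has $V^*_\mu-\mathbb EV^{\hat\pi}_\mu\ge\underline\varepsilon_m$.*

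For fixed $k$ and $q$, part (a) matches Theorem 1 in $m$, $H$ and $|B|$. When $k=1$ or $q=1$, part (b) matches Theorem 2 in every parameter, up to a universal constant.

### 5.2 The Role of Observing the State

An episode effectively involves only about $kH$ agents. One might suspect that this alone explains Theorem 1, but it does not.

**Theorem 4 (Partial observability).** *In Hidden Label, a random team of size $m\le2^{H-3}$ has $\mathbb EV^*_{\mathcal T}-V^*_\mu\ge H/32$.*

So even with linear dynamics, binary actions and binary observations, hiding the state raises the required team size from polynomial to exponential in $H$.

## 6 Related Work

**Multi-agent generalization.** We build on the framework of Mahajan et al. (2022). Corollary 2.1 is also related to ad hoc teamwork (Stone et al., 2010), although our newcomers share a training team.

**Mean-field control.** Anand et al. (2025) obtain an $\tilde O(m^{-1/2})$ gap by subsampling agents whose rewards are additive. Anand et al. (2026) study subsampling with graphon interactions. The bound of Mondal et al. (2022) grows with the square root of the number of local states and requires a small discount factor. Motte and Pham (2022) assume Lipschitz dynamics and obtain dimension-dependent rates. These models let every agent's local state evolve. Ours keeps capabilities fixed but leaves the shared state and the interaction kernel unrestricted.

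**Sampling dense optimization problems.** The one-step question goes back to Goldreich et al. (1998) and Alon et al. (2003). Mathieu and Schudy (2008) showed that $O(\varepsilon^{-4})$ vertices suffice for Max-Cut. The optimal $O(\varepsilon^{-2})$ was obtained for Max-Cut by Bender and Krauthgamer (2026) and He (2026), and for fixed arity and alphabet by Bei and Wu (2026). Bernasconi et al. (2026) treat large arity. We claim no novelty for the one-step rate.

Unrolling our problem into one step gives each agent an alphabet of size $q^{|S|}$, so those theorems do not imply ours. Our use of duality follows Alon et al. (2003) and Jain et al. (2018). Our substitution procedure adapts the greedy interpolation of Mathieu and Schudy.

**Planning from samples.** Rust (1997) and Kearns et al. (2002) use sampling to avoid enumerating states. For $k=1$, our learner is sample average approximation with a separate sample for each stage (see Shapiro, 2006). Pla et al. (2026) study exogenous random inputs with a finite controlled state space. Our proofs also draw on total-variance arguments (Azar et al., 2013), stability (Bousquet and Elisseeff, 2002) and offset Rademacher processes (Liang et al., 2015).

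## 7 Conclusion and Future Work

When the state is observed and interactions have bounded order, CG does not require teams to be close. For fixed order and action sets, a team of size $\Theta(H^4/\varepsilon^2)$ is necessary and sufficient to represent a population's optimal value. A team of polynomial size also yields a policy for its unseen members.

Several questions remain. When $k,q\ge2$, Theorem 2 exceeds our lower bound by a factor $\sqrt H$, which we have not removed. We have not optimized the dependence of Theorem 1 on $k$ and $q$. The learner needs access to the kernels, and we make no claim that it is computationally efficient.

## A Proofs

### A.1 Preliminaries

We use normalized values $v=V/H\in[0,1]$ and put $\kappa=4\sqrt{kq\log(3q)}$. We write $\nu f$ for the mean of $f$ under $\nu$, and $\nu^k$ for the product measure. A measure placed in a slot of a function means that the slot is integrated against it.

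For $v:S\to[0,1]$, define

$$\mathsf Wv(s,b,\mathbf z)=(1-\gamma)W_R(s,b,\mathbf z)+\gamma\sum_{s'}W_P(s'\mid s,b,\mathbf z)\,v(s')\in[0,1].$$

The Bellman equation of the population model is

$$v^*_\mu(s)=\max_{b\in B}\max_{\nu\in\Pi(\mu)}\nu^k\,\mathsf Wv^*_\mu(s,b,\cdot).$$

We realize each transition as a fixed function of $(s,b,\mathbf z)$ and an independent uniform variable, called the transition noise.

The symbols $\epsilon_i$ and $\epsilon_{iu}$ denote independent uniform signs. We use two published inequalities.

**Vector contraction (Maurer, 2016).** If $h:\mathbb R^q\to\mathbb R$ is 1-Lipschitz in the Euclidean norm and $A\subset(\mathbb R^q)^m$ is bounded, then

$$\mathbb E\sup_{y\in A}\sum_i\epsilon_ih(y_i)\le\sqrt2\;\mathbb E\sup_{y\in A}\sum_{i,u}\epsilon_{iu}y_{iu}.\tag{1}$$

**Convex infimum convolution (Maurey, 1991).** For convex $\varphi:\mathbb R^m\to\mathbb R$,

$$\mathbb E\exp\Big(\inf_x\big[\varphi(x)+\|\epsilon-x\|_2^2/16\big]\Big)\cdot\mathbb Ee^{-\varphi(\epsilon)}\le1.$$

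Apply the latter to $\varphi(x)=\sup_{y\in A}\langle x,y\rangle$, for a bounded set $A\subset\mathbb R^m$. Since $\langle\epsilon,y\rangle-4\|y\|_2^2\le\langle x,y\rangle+\|\epsilon-x\|_2^2/16$, Jensen's inequality gives

$$\log\mathbb E\exp\sup_{y\in A}\big(\langle\epsilon,y\rangle-4\|y\|_2^2\big)\le\mathbb E\sup_{y\in A}\langle\epsilon,y\rangle.\tag{2}$$

We also use the elementary bound

$$\mathbb E\max_jY_j\le\zeta^{-1}\log\sum_j\mathbb Ee^{\zeta Y_j}\qquad(\zeta>0).\tag{3}$$

**Lemma 1 (Couplings).** *Let $\pi$ be a fixed decentralized policy.*

*(a) For any team, put $\mu_{\mathcal T}=\sum_ia_i\delta_{c_i}$. Then $v^*_{\mathcal T}\le v^*_{\mu_{\mathcal T}}$ and $|v^\pi_{\mathcal T}-v^\pi_{\mu_{\mathcal T}}|\le\binom k2H\|a\|_2^2$.*

*(b) For a random team of size $m$, $|\mathbb Ev^\pi_{\mathcal T}-v^\pi_\mu|\le kH/\sqrt m$.*

*(c) Changing one capability in an equally weighted team of size $m$ changes $v^*_{\mathcal T}$ by at most $kH/m$.*

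*Proof.* Suppose two processes can be coupled to agree through step $t$ except with probability $p_t$. Their normalized values then differ by at most $(1-\gamma)\sum_t\gamma^tp_t$. We have $(1-\gamma)\sum_t\gamma^t(t+1)=H$ and $(1-\gamma)\sum_t\gamma^t(t+1)^2\le2H^2$.

(a) Each joint action has the same effect as $\sum_ia_i\delta_{(c_i,u^i)}\in\Pi(\mu_{\mathcal T})$. This gives the first claim. Under $\pi$, the two models agree until an agent is drawn twice within one step. Hence $p_t\le(t+1)\binom k2\|a\|_2^2$.

(b) The drawn capabilities are independent until some index repeats, so $p_t\le k^2(t+1)^2/(2m)$. The difference is at most $\min\{1,k^2H^2/m\}\le kH/\sqrt m$.

(c) Run the same joint policy on both teams. The processes agree until the changed agent is drawn, so $p_t\le k(t+1)/m$. ∎

The next lemma sums one-step errors. The quadratic terms cost only $\lambda/2$ over the entire episode.

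**Lemma 2 (Summing errors).** *Consider any population model and a policy $\pi$ that plays $(b_t(s),\nu_{t,s})$ at time $t$ in state $s$. Let $v_t:S\to[0,1]$ and $0<\lambda\le1/2$, and put*

$$D_{t,s}=\mathsf Wv_{t+1}(s,b_t(s),\cdot)-v_t(s).$$

*Fix a sign. Suppose $e_t(s)\ge0$ and $\nu_{t,s}^k(\pm D_{t,s}-\lambda D_{t,s}^2)\le e_t(s)$ for all $t,s$. Then*

$$\pm\big(v^\pi-v_0(s_0)\big)\le\frac\lambda2+2\sum_t\gamma^t\,\mathbb E^\pi e_t(s_t).$$

*Proof.* Let $\Phi(y)=\pm y+2\lambda y(1-y)$. This function is concave, and $\pm\Phi'\in[0,2]$ on $[0,1]$. It satisfies

$$\Phi(y+D)-\Phi(y)=\Phi'(y)D-2\lambda D^2.$$

The hypothesis therefore gives

$$\nu_{t,s}^k\,\Phi\big(v_t(s)+D_{t,s}\big)\le\Phi(v_t(s))+2e_t(s).$$

Let $r_t$ be the value of $W_R$ at step $t$. By Jensen's inequality and the definition of $\mathsf W$,

$$(1-\gamma)\,\mathbb E\Phi(r_t)+\gamma\,\mathbb E\Phi(v_{t+1}(s_{t+1}))\le\mathbb E\Phi(v_t(s_t))+2\,\mathbb Ee_t(s_t).$$

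Multiply by $\gamma^t$ and sum over $t$. The claim follows from $\pm y\le\Phi(y)\le\pm y+\lambda/2$. ∎

### A.2 Comparing a Team with Its Population in One Step

Let $X=(x_1,\dots,x_m)$ be independent draws from $\mu$, with empirical law $\hat\mu$. Fix a distribution $\alpha$ on $\mathcal C$ and a set $\mathcal W$ of at most three functions $Z^k\to[-1,1]$. Neither may depend on $X$.

Call a distribution on $Z$ *selectable* if it can be sampled as follows. Draw $c\sim\alpha$ and an independent uniform index $i$. Then output an element of the *menu* $\{c,x_i\}\times U$, by any randomized choice depending on $(c,i)$. All members of $\Pi(\alpha)$ and $\Pi(\hat\mu)$ are selectable.

Let $\mathcal F(X)$ be the convex hull of the functions $z\mapsto w(z,\nu_2,\dots,\nu_k)$, where $w\in\mathcal W$ and every $\nu_j$ is selectable. For $f:Z\to\mathbb R$, put $g_f(c)=\max_uf(c,u)$.

**Lemma 3 (Best responses generalize).** *For $\theta>0$, let*

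$$\Delta_\theta=\sup_{f\in\mathcal F(X)}\big[(\hat\mu-\mu)g_f-8\theta(\hat\mu+\mu)g_f^2\big].$$

*Then $\log\mathbb Ee^{\theta m\Delta_\theta}\le\theta\kappa\sqrt m$. Consequently,*

$$\mathbb E\sup_{f\in\mathcal F(X)}(\hat\mu-\mu)g_f\le\kappa/\sqrt m.$$

*Proof.* Let $X'$ be an independent copy of $X$. Define $\mathcal F(X,X')$ in the same way, using the menus $\{c,x_i,x_i'\}\times U$. This class contains $\mathcal F(X)$ and is unchanged when any $x_i$ is swapped with $x_i'$.

Put $y_i(f)=\theta\,(g_f(x_i)-g_f(x_i'))$. Since $4y_i^2\le8\theta^2\,(g_f(x_i)^2+g_f(x_i')^2)$,

$$\theta m\Delta_\theta\le\mathbb E_{X'}\sup_{f\in\mathcal F(X,X')}\sum_i(y_i-4y_i^2).$$

Exponentiate and apply Jensen's inequality. Swapping each pair at random preserves the joint law and replaces $y_i$ by $\epsilon_iy_i$. By (2), it now suffices to prove, for fixed $X$ and $X'$, that

$$\mathbb E_\epsilon\sup_f\sum_i\epsilon_iy_i(f)\le\theta\kappa\sqrt m.\tag{4}$$

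Let $M_2,\dots,M_k$ be independent random menus. Their law does not depend on $f$ or on the signs. Every $f\in\mathcal F(X,X')$ satisfies

$$\sum_{i,u}\epsilon_{iu}f(x_i,u)\le\mathbb E_{M_2,\dots,M_k}\;\max_{w\in\mathcal W,\;z_j\in M_j}\;\sum_{i,u}\epsilon_{iu}\,w\big((x_i,u),z_2,\dots,z_k\big).$$

The maximum is over at most $3(3q)^{k-1}\le(3q)^k$ sums. Each sum has $mq$ terms bounded by 1. By Hoeffding's lemma and (3), the mean of the right side over the signs is at most $\sqrt{2mqk\log(3q)}$.

The maximum of $q$ coordinates is 1-Lipschitz, so (1) gives

$$\mathbb E_\epsilon\sup_f\sum_i\epsilon_ig_f(x_i)\le\kappa\sqrt m/2.$$

The same bound holds at the points $x_i'$, which proves (4). For the last claim, Jensen's inequality gives $\mathbb E\Delta_\theta\le\kappa/\sqrt m$, and we let $\theta\to0$. ∎

**Lemma 4 (One-step overfitting).** *Let $D:Z^k\to[-1,1]$ be symmetric, with $\nu^kD\le0$ for all $\nu\in\Pi(\mu)$. For $0<\lambda\le1/2$, define*

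$$e(X)=\max\Big\{0,\;\max_{\hat\nu\in\Pi(\hat\mu)}\hat\nu^k(D-\lambda D^2)\Big\},\qquad\zeta=\frac{\lambda m}{64k^2}.$$

*Then $\zeta^{-1}\log\mathbb E\exp(\zeta e(X))\le2k\kappa/\sqrt m$. Changing one coordinate of $X$ changes $e(X)$ by at most $2k/m$.*

*Proof.* Use Lemma 3 with $\alpha=\mu$, $\mathcal W=\{D,-D^2,0\}$ and $\theta=\lambda/(32k)$. Write $\eta=8\theta=\lambda/(4k)$ and $\Delta=\Delta_\theta$. Since $0\in\mathcal F(X)$, we have $\Delta\ge0$.

Fix $\hat\nu\in\Pi(\hat\mu)$, and set

$$G(\nu,f)=\hat\nu(f-\eta f^2)-\nu(f+\eta f^2).$$

Both maps $y\mapsto y\pm\eta y^2$ are increasing on $[-1,1]$. Hence, for every $f\in\mathcal F(X)$,

$$\min_{\nu\in\Pi(\mu)}G(\nu,f)\le\hat\mu(g_f-\eta g_f^2)-\mu(g_f+\eta g_f^2)\le\Delta.$$

The function $G$ is continuous, affine in $\nu$ and concave in $f$. Both domains are compact and convex. By the minimax theorem, a single $\nu\in\Pi(\mu)$ satisfies

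$$(\hat\nu-\nu)f\le\eta(\hat\nu+\nu)f^2+\Delta\qquad\text{for all }f\in\mathcal F(X).\tag{5}$$

Put $d_j=(\hat\nu^j\otimes\nu^{k-j})D$ and $h_j=(\hat\nu^j\otimes\nu^{k-j})D^2$. For $0\le j<k$, integrate the last $k-1$ slots of $D$, or of $-D^2$, against $\hat\nu^j\otimes\nu^{k-1-j}$. Both resulting functions lie in $\mathcal F(X)$. By Jensen's inequality and $|D|\le1$, the square of each is at most the corresponding integral of $D^2$. So (5) gives

$$\max\{d_{j+1}-d_j,\;h_j-h_{j+1}\}\le\eta(h_j+h_{j+1})+\Delta.$$

Let $h=\max_jh_j$. Summing the bounds on $h_j-h_{j+1}$ gives $h\le h_k+\lambda h/2+k\Delta$. Therefore $h\le2h_k+2k\Delta$. Summing the bounds on $d_{j+1}-d_j$ and using $d_0\le0$ gives

$$d_k\le\lambda h/2+k\Delta\le\lambda h_k+2k\Delta.$$

Thus $e(X)\le2k\Delta$. Since $2k\zeta=\theta m$, Lemma 3 proves the first claim.

For the second claim, change one coordinate of $X$. Each $\hat\nu$ has a counterpart for the new sample within total variation distance $1/m$. Their $k$-th powers are within $k/m$, and $D-\lambda D^2$ takes values in an interval of length 2. ∎

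### A.3 Generalization from a Team to Its Population

*Proof of Theorem 1.* Let $X$ be the team's capabilities and fix $0<\lambda\le1/2$. For each $(s,b)$, put

$$D_{s,b}=\mathsf Wv^*_\mu(s,b,\cdot)-v^*_\mu(s).$$

This function does not depend on $X$. By the Bellman equation, it satisfies the hypothesis of Lemma 4. Let $e_{s,b}(X)$ be the error defined there.

Run an optimal policy of the population model for $\hat\mu$. Lemma 2, with the plus sign and $v_t=v^*_\mu$, gives

$$\mathbb Ev^*_{\hat\mu}-v^*_\mu\le\frac\lambda2+2\sum_t\gamma^t\,\mathbb Ee_{s_t,b_t}(X).\tag{6}$$

The pair $(s_t,b_t)$ depends on $X$, so Lemma 4 does not apply to it directly. Realize each draw from $\hat\mu$ by an independent uniform index. Fix $t$, and let $\omega$ record the indices drawn before time $t$, the capabilities at those indices, and the transition noise.

Given $\omega$, the pair $(s_t,b_t)$ is determined by the common actions and the actions in the drawn slots. It therefore lies in a set $A(\omega)$ that depends only on $\omega$, with

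$$|A(\omega)|\le(|B|q^k)^{t+1}\le e^{(t+1)\Lambda}.$$

Obtain $\tilde X$ from $X$ by resampling the at most $kt$ drawn coordinates. Conditionally on $\omega$, the coordinates of $\tilde X$ are independent with law $\mu$. Both parts of Lemma 4, together with (3), now give

$$\mathbb Ee_{s_t,b_t}(X)\le\frac{2k^2t}m+\mathbb E\max_{(s,b)\in A(\omega)}e_{s,b}(\tilde X)\le\frac{2k^2t}m+\frac{2k\kappa}{\sqrt m}+\frac{64k^2(t+1)\Lambda}{\lambda m}.$$

Insert this into (6). Since $\Lambda/\lambda\ge1$ and $\sum_t\gamma^t(t+1)=H^2$,

$$\mathbb Ev^*_{\hat\mu}-v^*_\mu\le\frac\lambda2+\frac{132\,k^2H^2\Lambda}{\lambda m}+\frac{4kH\kappa}{\sqrt m}.$$

Choose $\lambda=16kH\sqrt{\Lambda/m}$ if this is at most $1/2$. Otherwise $32kH\sqrt{\Lambda/m}>1$, which already bounds the left side. In both cases, Lemma 1(a) and the bounds $\Lambda\le L$ and $\kappa\le4\sqrt L$ yield

$$\mathbb Ev^*_{\mathcal T}-v^*_\mu\le48\,kH\sqrt{L/m}.\tag{7}$$

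For the other direction, let $\pi^*$ be an optimal decentralized policy for $\mu$. Lemma 1(b) gives

$$\mathbb Ev^*_{\mathcal T}\ge\mathbb Ev^{\pi^*}_{\mathcal T}\ge v^*_\mu-kH/\sqrt m.\tag{8}$$

By Lemma 1(c) and the Efron–Stein inequality, $v^*_{\mathcal T}$ has standard deviation at most $kH/\sqrt m$. By McDiarmid's inequality, it is within $kH\sqrt{\log(2/\delta)/m}$ of its mean with probability at least $1-\delta$. Combine these facts with (7), (8) and $L\ge1$, and multiply by $H$. ∎

*Proof of Corollary 1.1.* The first claim is the triangle inequality. The second follows from (7) and (8), applied with team size $n$. ∎

### A.4 Learning a Policy from One Team

**Lemma 5 (Substitution).** *Let $w:Z^k\to[0,1]$ be symmetric. From $2N$ independent draws from $\mu$, one can compute a rule $\pi(u\mid c)$ whose induced distribution $\bar\nu\in\Pi(\mu)$ satisfies*

$$\mathbb E\,\bar\nu^kw\ge\max_{\nu\in\Pi(\mu)}\nu^kw-\frac{2k\kappa}{\sqrt N}.$$

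*If $k=1$ or $q=1$, the error term can be omitted.*

*Proof.* If $q=1$, there is only one rule. If $k=1$, maximize $w(c,u)$ over $u$ separately for each $c$.

In the remaining case, put $F(\rho)=\rho^kw$ and split the sample into $X=(x_i)_{i\le N}$ and $Y=(y_j)_{j\le N}$. Let $\hat\mu$ be the empirical law of $X$, and let $\rho_0$ maximize $F$ over $\Pi(\hat\mu)$. Break all ties in a fixed way. For $j=1,\dots,N$, define

$$f_j=w(\cdot,\rho_{j-1},\dots,\rho_{j-1}),\qquad\beta_j(c)\in\arg\max_uf_j(c,u),$$

$$z_j=(y_j,\beta_j(y_j)),\qquad\rho_j=\rho_{j-1}+\frac{\delta_{z_j}-\rho_0}N.$$

The output rule picks $j$ uniformly and plays $\beta_j(c)$. Thus $\bar\nu=N^{-1}\sum_j\nu_j$, where $\nu_j$ is the law of $(c,\beta_j(c))$ for $c\sim\mu$.

*Step 1: the initial lineup.* Apply an optimal population rule to $X$. Among $k$ uniform indices, a repetition has probability at most $k^2/(2N)$. Hence

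$$\mathbb EF(\rho_0)\ge\max_{\Pi(\mu)}F-\frac{k^2}{2N}.$$

*Step 2: the substitutions.* Each $\rho_j=(1-j/N)\rho_0+N^{-1}\sum_{l\le j}\delta_{z_l}$ is a probability measure. On the segment from $\rho_{j-1}$ to $\rho_j$, parametrized by $[0,1]$, the second derivative of $F$ is at most $2k^2/N^2$ in absolute value. Therefore

$$F(\rho_j)-F(\rho_{j-1})\ge\frac kN\big(f_j(z_j)-\rho_0f_j\big)-\frac{k^2}{N^2}\ge\frac kN\big(g_{f_j}(y_j)-\hat\mu g_{f_j}\big)-\frac{k^2}{N^2}.$$

The function $f_j$ is independent of $y_j$, so $\mathbb Eg_{f_j}(y_j)=\mathbb E\,\mu g_{f_j}$.

Let $\alpha$ be the empirical law of $Y$. Each $\rho_j$ is selectable: draw uniform indices $l$ and $i$, output $z_l$ if $l\le j$, and otherwise give $x_i$ an action according to $\rho_0$. Lemma 3 with $\mathcal W=\{w\}$, applied conditionally on $Y$, therefore gives $\mathbb E(\hat\mu-\mu)g_{f_j}\le\kappa/\sqrt N$. Summing over $j$,

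$$\mathbb EF(\rho_N)\ge\mathbb EF(\rho_0)-\frac{k\kappa}{\sqrt N}-\frac{k^2}N.$$

*Step 3: passing to the population.* Put $M=\rho_N-\bar\nu=N^{-1}\sum_j(\delta_{z_j}-\nu_j)$. Then $F(\rho_N)-F(\bar\nu)$ is a sum of $k$ terms. Each has $M$ in one slot of $w$, and either $\rho_N$ or $\bar\nu$ in every other slot.

To bound one term, first draw the capabilities in the other slots. For $\rho_N$, use $y_l$ with a uniform index $l$. For $\bar\nu$, use a fresh draw from $\mu$. Then maximize over the $q^{k-1}$ action profiles in these slots.

Condition on $X$, the drawn indices and the drawn capabilities. Each profile now defines a fixed function $\psi:Z\to[0,1]$, and we must bound $\mathbb E\max_\psi M\psi$. The drawn indices contribute at most $k/N$. For the other indices, the variables $\psi(z_j)-\nu_j\psi$ are martingale differences, each with conditional range at most 1. Hoeffding's lemma and (3) bound their contribution by $\sqrt{k\log q/(2N)}$. Hence

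$$\mathbb E[F(\rho_N)-F(\bar\nu)]\le\frac{k\kappa}{4\sqrt N}+\frac{k^2}N.$$

The total loss is at most $\frac54k\kappa/\sqrt N+\frac52k^2/N$. Since $\kappa\ge4$, this is at most $2k\kappa/\sqrt N$ when $k\le\sqrt N$. Otherwise the claim is trivial. ∎

*Proof of Theorem 2.* Put $\bar m=m/(6kH)$. If $\bar m<1$, then $\varepsilon'_m>H$ and there is nothing to prove. Otherwise let $m_t=\lfloor\bar m\gamma^{t/2}\rfloor$, and let $T$ be the first time at which $m_T=0$. Then $\gamma^T<\bar m^{-2}$, and $m_t\ge\bar m\gamma^{t/2}/2$ for $t<T$. We repeatedly use $\sum_t\gamma^{pt}\le H/p$ for $0<p\le1$.

*The learner.* Assign to each time $t<T$ its own block of $(k+2)m_t$ training agents. This uses at most $3k\cdot2H\bar m=m$ agents. For $t\ge T$, put $\hat v_t=0$ and act arbitrarily. For $t=T-1,\dots,0$ and each $(s,b)$, do the following.

1. Put $w_{t,s,b}=\mathsf W\hat v_{t+1}(s,b,\cdot)$.
2. Apply Lemma 5 to $w_{t,s,b}$, using $2m_t$ agents from block $t$. Let $\nu_{t,s,b}\in\Pi(\mu)$ be the distribution induced by the resulting rule.
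3. Split the rest of block $t$ into $m_t$ groups of size $k$. For each group, compute the mean of $w_{t,s,b}$ when its members follow the rule. Let $\hat Q_t(s,b)$ be the average over the groups.

Set $\hat v_t(s)=\max_b\hat Q_t(s,b)$. The policy $\hat\pi$ plays a maximizing $b$ and the corresponding rule. These steps evaluate the kernels only on the tuples allowed in the theorem. Note that $w_{t,s,b}$ depends only on blocks later than $t$.

*The estimate is not too small.* Let $(b^*,\nu^*)$ be optimal at $s$ for the population $\mu$. Step 3 of the learner is unbiased, and $\mathsf W$ is affine. So Lemma 5 gives

$$\mathbb E\hat v_t(s)\ge\mathbb E\hat Q_t(s,b^*)\ge(\nu^*)^k\,\mathsf W(\mathbb E\hat v_{t+1})(s,b^*,\cdot)-\frac{2k\kappa}{\sqrt{m_t}}.$$

Thus $G_t=\sup_s\big(v^*_\mu(s)-\mathbb E\hat v_t(s)\big)$ satisfies $G_t\le\gamma G_{t+1}+2k\kappa/\sqrt{m_t}$, with $G_T\le1$. It follows that

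$$v^*_\mu-\mathbb E\hat v_0(s_0)\le\gamma^T+\frac{2\sqrt2\,k\kappa}{\sqrt{\bar m}}\sum_t\gamma^{3t/4}\le\frac1{\bar m^2}+\frac{4kH\kappa}{\sqrt{\bar m}}.\tag{9}$$

The last term is absent if $k=1$ or $q=1$.

*The policy nearly attains the estimate.* Fix $0<\lambda\le1/2$. For $t<T$, write $w=w_{t,s,b}$ and $\nu=\nu_{t,s,b}$, and define

$$e_t(s,b)=\max\big\{0,\;\hat Q_t(s,b)-\nu^kw-\lambda\operatorname{Var}_{\nu^k}(w)\big\}.$$

Condition on the later blocks and on the $2m_t$ agents used to learn the rule. Then $\hat Q_t(s,b)$ averages $m_t$ independent variables in $[0,1]$. Each has mean $\nu^kw$ and variance at most $\operatorname{Var}_{\nu^k}(w)$. The inequality $e^x\le1+x+x^2$, valid for $|x|\le1$, gives

$$\mathbb E\big[\exp\big(\lambda m_te_t(s,b)\big)\;\big|\;\text{blocks later than }t\big]\le2.\tag{10}$$

Run $\hat\pi$ on the population $\mu$. Condition on the capabilities drawn in this run and on its transition noise, which are independent of the training data. For $t<T$, the path $(s_0,b_0,\dots,s_t,b_t)$ then belongs to a fixed set of at most $(|B|q^k)^{t+1}$ paths.

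For each fixed path, integrate out blocks $0,1,\dots,t$ in that order. The variable $e_j(s,b)$ does not depend on blocks earlier than $j$, so (10) gives

$$\mathbb E\exp\Big(\sum_{j\le t}\lambda m_je_j(s_j,b_j)\Big)\le2^{t+1}.$$

Now let $p_j=\lambda m_j\,\mathbb Ee_j(s_j,b_j)$ along the actual path. By (3), $\sum_{j\le t}p_j\le(t+1)\Lambda$ for every $t<T$. Summation by parts yields

$$\sum_{t<T}\gamma^{t/2}p_t\le\Lambda\sum_t\gamma^{t/2}\le2H\Lambda.$$

Apply Lemma 2 with the minus sign and $v_t=\hat v_t$. For $t<T$, its hypothesis holds with error $e_t(s,b_t(s))$, because $\nu^kD_{t,s}^2\ge\operatorname{Var}_{\nu^k}(w)$. For $t\ge T$, it holds with error 0, because $D_{t,s}\ge0$. Since $\gamma^t/m_t\le2\gamma^{t/2}/\bar m$,

$$\mathbb E\hat v_0(s_0)-\mathbb Ev^{\hat\pi}_\mu\le\frac\lambda2+\frac{8H\Lambda}{\lambda\bar m}.$$

Choose $\lambda=4\sqrt{H\Lambda/\bar m}$ if this is at most $1/2$, and otherwise use the trivial bound 1. In both cases the left side is at most $8\sqrt{H\Lambda/\bar m}$.

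Add (9), and use $\bar m^{-2}\le1.21\sqrt{H\Lambda/\bar m}$. Substituting $\bar m=m/(6kH)$ and multiplying by $H$ gives the bound $\varepsilon'_m$. ∎

*Proof of Corollaries 2.1 and 2.2.* For the first, combine Theorem 2 with (7) for $\mathcal T'$ and with Lemma 1(b), applied conditionally on $\hat\pi$. For the second, apply Theorem 2 to $\mu=\mu_{\mathcal T}$ and use Lemma 1(a). All agents compute the same policy because the learner is deterministic. ∎

### A.5 Lower Bounds

*Proof of Theorem 3.* A win is worth $\gamma^{2\ell}H\ge H/16$. If the votes are independent with mean $x$, the probability of winning is an increasing function $p(x)$ with $p(0)=1/2$. For a universal $c_1>0$,

$$p'(x)=\frac K{2^K}\binom{K-1}{(K-1)/2}(1-x^2)^{(K-1)/2}\ge c_1\sqrt K\qquad\text{when }|x|\le\frac1{2\sqrt K}.\tag{11}$$

The product $KJ$ is at least a constant multiple of $kH^2\log(|B|q)$. So it suffices to exhibit gaps in winning probability of order $\min\{1,\sqrt{KJ/m}\}$.

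(a) In the uniform population, every policy wins with probability $1/2$. For a random team, let $S_j$ be the sum of the signs of the agents with label $j$. By having all agents play the same action, the team can write a word with $\phi_jS_j=|S_j|$ for all $j$. Its votes then have mean $\hat x=m^{-1}\sum_j|S_j|$.

Put $r=m/J$. Then $\mathbb ES_j^2=r$ and $\mathbb ES_j^4\le r+3r^2$. Hölder's inequality gives $\mathbb E|S_j|\ge r/\sqrt{1+3r}$, so

$$\mathbb E\hat x\ge\tfrac12\min\{1,r^{-1/2}\}.$$

By the Cauchy–Schwarz inequality and $\hat x\le1$, we also have $\mathbb E\hat x^2\le\min\{1,1/r\}$. The Paley–Zygmund inequality shows that $\hat x\ge\frac14\min\{1,\sqrt{J/m}\}$ with probability at least $1/16$. Since $\hat x$ is never negative, (11) proves the claim.

(b) Draw $\tau$ uniformly from $\{\pm1\}^J$, and set

$$\mu_\tau(j,\sigma)=\frac{1+\eta\tau_j\sigma}{2J},\qquad\eta=\min\Big\{\frac1{2\sqrt K},\;\frac14\sqrt{\frac J{m+\ell}}\Big\}.$$

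If $\phi$ differs from $\tau$ in a fraction $h$ of its coordinates, the votes have mean $\eta(1-2h)$. By (11), writing $\phi$ instead of $\tau$ lowers the winning probability by at least $2c_1\sqrt K\eta h$.

The written word is a randomized function of $m+\ell$ independent capabilities: the training sample, and the first agent drawn in each writing step. Flipping one coordinate of $\tau$ changes their joint law by a Kullback–Leibler divergence of

$$\frac{(m+\ell)\,\eta}J\log\frac{1+\eta}{1-\eta}\le\frac{3(m+\ell)\eta^2}J\le\frac3{16}.$$

By Pinsker's inequality, each bit is wrong with probability at least $1/4$. Hence $\mathbb Eh\ge1/4$, and some $\tau$ gives a gap of at least $c_1\sqrt K\eta/2$. Finally, $J\ge\ell$ implies $KJ/(m+\ell)\ge\frac12\min\{1,KJ/m\}$, which completes the proof. ∎

### A.6 Partial Observability

*Proof of Theorem 4.* In the population, $\sigma$ is independent of the observations, so every policy guesses correctly with probability $1/2$.

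In a random team of size $m\le2^{H-3}\le2^\ell/4$, the drawn agent's label is unique within the team with probability at least $3/4$. On that event, a controller that knows the team recovers $\sigma$ from $j$. A correct guess is worth $\gamma^{\ell+1}H\ge H/8$, so the expected gap is at least $H/32$. ∎
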